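# Improved Hardness of Approximation for Two-Dimensional Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove lower bounds for packing rectangles orthogonally into the fewest unit square bins. Bansal and Khan gave an asymptotic 1.406-approximation for this problem, while the known explicit hardness bounds are 1 + 1/2196 without rotations and 1 + 1/3792 with rotations. Our main result is that, unless NP ⊆ BPP, neither version admits an asymptotic 1.015-approximation. Assuming only P ≠ NP, we rule out the ratio 1 + 1/400 for both versions. For items of width at most δ and no rotations, we show that the best ratio is 1 + Θ(δ) as δ → 0, again assuming P ≠ NP. We also give instances on which the configuration LP has asymptotic integrality gap at least 10/9 without rotations and at least 8/7 with rotations.

**Keywords:** Rectangle Packing, Bin Packing, Hardness of Approximation, Integrality Gap.

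## 1 Introduction

In two-dimensional bin packing (2-D BP), a list I of rectangles must be placed without overlap into as few unit squares as possible, with all sides parallel to the axes. The problem is a basic model for cutting stock and loading. It has two standard versions, depending on whether items may be rotated by 90 degrees.

Algorithms are compared by their *asymptotic approximation ratio*, the limit superior of the worst ratio A(I)/Opt(I) as Opt(I) grows. In one dimension this ratio can be brought arbitrarily close to 1 [8]. In two dimensions it cannot, and we ask how far from 1 it must stay.

**Related previous work.** Caprara [5] obtained a ratio of about 1.69. This was lowered to about 1.53 by Bansal, Caprara and Sviridenko [1], and to 1.5 + ε by Jansen and Prädel [12]. Bansal and Khan [3] reached 1 + ln 1.5 + ε < 1.406 by combining the last algorithm with randomized rounding of the configuration LP. They also proved that algorithms which round items to O(1) types cannot beat 4/3, and that input-agnostic rounding cannot beat 3/2. These two bounds concern restricted classes of algorithms, and their own algorithm passes the second one.

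Much less is known about arbitrary algorithms. Bansal, Correa, Kenyon and Sviridenko [2] excluded an asymptotic approximation scheme unless P = NP. Chlebík and Chlebíková [6] gave the explicit bounds 1 + 1/2196 without rotations and 1 + 1/3792 with rotations. The distance between these numbers and the upper bounds is pointed out in [3], and to our knowledge they have not been improved (see also [16]).

**Our Results.** The main theorem multiplies the known excess over 1 by more than 30 without rotations, and by more than 55 with rotations.

THEOREM 1.1. *Unless NP ⊆ BPP, no polynomial time algorithm for 2-D BP has asymptotic approximation ratio at most 1.015. This is true with and without rotations, even if all items are arbitrarily close to 1/6 × 1/2.*

Our starting point is the example behind the 4/3 bound in [3]. It uses rectangles of equal perimeter, and four of them fit in a bin only if there is no slack at all. We use a stretched version of this family, in which 2k items fit in a bin exactly when k associated numbers have a signed sum of zero. The optimum is then determined by the largest number of disjoint zero sums.

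Encoding an additive equation by two rows of rectangles with complementary heights is an idea from [2, 6]. See [9, 13] for related lower bounds for geometric knapsack. The reductions in [2, 6] start from bounded 3-dimensional matching, whose known gap is small, and their auxiliary items dilute that gap further.

We avoid both losses. First, we turn Håstad's linear equations [10] into a set packing instance with sets of size six, where either almost all elements can be covered or at most 5/6 of them can. Second, we assign numbers to the elements so that the zero sums are exactly the given sets, with no auxiliary items. This is possible because the four solutions of a parity equation on three variables intersect like the four triangles of K₄. The route from linear equations to set packing is due to Hazan, Safra and Schwartz [11], and random sparse connections analyzed by a union bound are a known tool [4, 15, 17]. The new ingredients are the weighted count in section 4.2 and the numbering in section 4.3.

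The reduction is randomized. A deterministic variant improves the earlier bounds under their own assumption.

THEOREM 1.2. *Unless P = NP, no polynomial time algorithm for 2-D BP, with or without rotations, has asymptotic approximation ratio at most 1 + 1/400.*

For narrow items our method determines the excess over 1 up to a factor of 2 + o(1).

THEOREM 1.3. *Let γ > 0 and let δ > 0 be sufficiently small in terms of γ. Unless P = NP, no polynomial time algorithm for 2-D BP on items of width at most δ has asymptotic approximation ratio at most 1 + (1/2 − γ)δ.*

Remark: Without rotations, the ratio (1 + ε)/(1 − δ) is achievable for such items. Pack them into a horizontal strip of height 1 with the scheme of Kenyon and Rémila [14], and cover the strip by unit squares whose left sides are 1 − δ apart. Every item lies inside one of the squares.

Finally, a short unconditional argument limits every analysis that bounds the number of bins by a multiple of the LP value.

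THEOREM 1.4. *The asymptotic integrality gap of the configuration LP for 2-D BP is at least 10/9 without rotations, and at least 8/7 with rotations.*

**Organization.** Section 2 collects the tools we need. Section 3 relates rectangle packings to zero sums. We prove theorem 1.1 in section 4 and theorem 1.4 in section 5. The appendix verifies one numerical lemma and proves theorems 1.2 and 1.3.

## 2 Preliminaries

**2.1 Configuration LP** A *configuration* is a subset of I that fits in one bin. The LP gives nonnegative weights to configurations so that each item is covered with total weight at least 1, and minimizes the sum of the weights. We write LP(I) for its value.

**2.2 Linear equations** The only hardness result we use is Håstad's theorem, in its bounded occurrence form.

THEOREM 2.1. *[10], see also [11]. For every prime P and ε > 0 there is a constant d with the following property. Given m linear equations over Z_P, each on exactly three distinct variables, with every variable in at most d equations, it is NP-hard to distinguish between:*

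- *YES: some assignment satisfies at least (1 − ε)m equations;*
- *NO: every assignment satisfies at most (1/P + ε)m equations.*

By taking disjoint copies we may assume that m is large. For P = 2 we give the variables values ±1 and write the equations as uvw = ±1. Negating all variables exchanges the satisfied and the violated equations. So in the NO case every assignment satisfies between (1/2 − ε)m and (1/2 + ε)m equations.

**2.3 Random matchings** Let η(t) = −t ln t, with η(0) = 0. For s, t ≥ 0 and 0 < r < 1, Gibbs' inequality states that

$$\eta(s)+\eta(t)-\eta(s+t)\le -s\ln r-t\ln(1-r).\tag{2.1}$$

Define g(z, b) = η(1 − b) + η(b + z) − η(z).

LEMMA 2.1. *Take two sets of size M, and mark aM points of one and bM points of the other, where z = 1 − a − b ≥ 0. The probability that a uniformly random perfect matching between the sets joins no two marked points is at most (M + 1) exp(−M g(z, b)).*

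*Proof.* The probability equals $\binom{(b+z)M}{bM}/\binom{M}{bM}$. By the standard entropy estimates, the numerator is at most exp(M(η(b) + η(z) − η(b + z))). The denominator is at least exp(M(η(b) + η(1 − b)))/(M + 1). ∎

## 3 Rectangle Packings and Zero Sums

Fix an integer k ≥ 2 and scale the bin to side length 2k. For |y| < 1/(2k + 1), let R(y) be the rectangle of width 2(1 + y) and height k(1 − y). We call y its *parameter*. In a unit bin this item measures (1 + y)/k × (1 − y)/2. A bin with 2k such items is *full*.

Let θ = 2k/(2k + 1). The *grid lines* are the horizontal and vertical lines at coordinates θ, 2θ, …, 2kθ. They meet in 4k² *grid points*. A grid line through the interior of R(y) crosses it *lengthwise* if it is parallel to the side of length k(1 − y), and *across* otherwise.

LEMMA 3.1. *Even with rotations, a bin holds at most 2k of these items. In a full bin, each grid point is interior to exactly one item, and each item contains a 2 × k array of grid points. If a grid line of a full bin crosses items with parameters y₁, …, y_s across and items with parameters y′₁, …, y′_j lengthwise, then*

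$$2s+kj=2k\qquad\text{and}\qquad 2\sum_i y_i=k\sum_i y'_i.\tag{3.2}$$

*Proof.* An open subinterval of [0, 2k] longer than ℓθ, for an integer ℓ, contains at least ℓ grid coordinates. The sides of R(y) are longer than 2θ and kθ, so its interior contains a 2 × k array of grid points. Hence a bin holds at most 2k items. In a full bin these arrays partition the grid points, which gives the first equation.

The items on a line have total length at most 2k along it. By the first equation this means 2Σyᵢ − kΣy′ᵢ ≤ 0. Add these inequalities over all grid lines. An item R(y) is crossed across by k lines and lengthwise by two, so it contributes 2ky − 2ky = 0. Therefore every one of the inequalities is tight. ∎

LEMMA 3.2. *Let y₁ ≥ … ≥ y_k be parameters with nonnegative sum. Then R(y₁), …, R(y_{k−1}) and R(−y₁), …, R(−y_k) fit in one bin without rotations. If the sum is zero, R(y_k) fits as well.*

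*Proof.* The prefix sums sᵢ = y₁ + … + yᵢ are nonnegative. Starting at the left wall, stand the items R(yᵢ) side by side on the floor, and hang the items R(−yᵢ) side by side from the ceiling. The i-th lower item ends at 2i + 2sᵢ and the j-th upper item ends at 2j − 2s_j. As s_{k−1} ≤ 1, all the listed items stay inside the bin.

If j < i, the j-th upper item ends no later than the i-th lower item begins. If j ≥ i, their heights add up to k(1 + y_j) + k(1 − yᵢ) ≤ 2k. So no two items overlap. ∎

Now let k ≥ 3, and let X be a set of n distinct rationals in (0, 1/(2k + 1)). The instance I(X) consists of R(x) and R(−x) for every x ∈ X. A k-subset of X is *balanced* if its elements can be given signs so that they sum to zero. Let ν(X) be the largest number of pairwise disjoint balanced subsets.

We call X *admissible* if k is odd, or if there are no distinct y₀, …, y_{k/2} ∈ X ∪ −X with (k/2)y₀ = y₁ + … + y_{k/2}. This condition is needed only for rotations.

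THEOREM 3.1. *If X is admissible then, with or without rotations,*

$$\frac{2n-\nu(X)}{2k-1}\le \mathrm{Opt}(I(X))\le \frac{2n-\nu(X)}{2k-1}+2 .$$

*Proof.* For the lower bound allow rotations and consider a full bin. By admissibility, (3.2) has no solution with j = 1. So a line that crosses one item lengthwise crosses exactly two items, both lengthwise, and they form a pair R(x), R(−x). Such lines cannot occur in both directions, since the item at their intersection would be crossed lengthwise by both. Thus the bin consists of k pairs, all oriented the same way.

A grid line in the other direction crosses k items across. It meets the lengthwise lines of every pair, so it crosses one item of each pair. By (3.2), the k numbers of these pairs form a balanced set. Different full bins give disjoint balanced sets, so a packing into B bins satisfies 2n ≤ (2k − 1)B + ν(X).

For the upper bound, use lemma 3.2 to pack ν(X) disjoint balanced sets into one bin each. Split the other numbers into groups of 2k − 1, padding the last group if necessary. In each group set aside the smallest number x and divide the rest into two halves. Apply lemma 3.2 to one half with y_k = x, and to the other half with y_k = −x. This packs the group into two bins. The total is ν(X) + 2⌈(n − kν(X))/(2k − 1)⌉, which is within the stated bound. ∎

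## 4 Hardness of 1.015-approximation

In this section k = 6. We start from m equations over Z₂ as in theorem 2.1, where ε is a sufficiently small constant. "With high probability" refers to m → ∞.

**4.1 The set system** Make m copies of every equation and call them *gadgets*. There are N = m² gadgets. Let N_v ≥ m be the number of gadgets containing the variable v. A gadget has six *blocks*, namely (v, +1) and (v, −1) for each of its three variables v.

For every variable v, take two uniformly random perfect matchings between the N_v blocks (v, +1) and the N_v blocks (v, −1). All matchings are independent. Their edges are called *wires*. There are 6N wires, and each block has two.

The wires form the ground set. Each of the four satisfying assignments of a gadget picks three of its blocks, and the six wires of these blocks form a *set* of that gadget. Two satisfying assignments agree on one variable, so two sets of the same gadget intersect.

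In the YES case, take a good assignment and choose the corresponding set in every gadget that it satisfies. The two ends of a wire stand for opposite values, so this gives at least (1 − ε)N disjoint sets.

**4.2 The NO case** We use the following four triples of weights.

| class i | wᵢ | pᵢ | qᵢ |
|---|---|---|---|
| 1 | 0.26 | 1 | 0.01 |
| 2 | 0.36 | 0.87 | 0.07 |
| 3 | 0.52 | 0.61 | 0.21 |
| 4 | 0.58 | 0.37 | 0.37 |

For a multiset T of three classes, put

$$Z_\pm(T)=\prod_{i\in T}w_i+\frac12\prod_{i\in T}(p_i+q_i)\pm\frac12\prod_{i\in T}(p_i-q_i).$$

These numbers are positive. The next lemma is proved in appendix A.1.

LEMMA 4.1. *(i) If z + a + b = 1, z ≥ 0 and a ≥ b ≥ 0, then some class i satisfies*

$$e^{-2g(z,b)}\le (w_i/0.18)^z\,p_i^{\,a}\,q_i^{\,b}.$$

*(ii) For every T we have Z₊(T)Z₋(T) ≤ 0.174.*

LEMMA 4.2. *In the NO case, with high probability there are no 5N/6 pairwise disjoint sets.*

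*Proof.* A *selection* either leaves each gadget empty or chooses one of its satisfying assignments. It is *valid* if no wire joins two chosen blocks. It suffices to show that the expected number of valid selections with at most N/6 empty gadgets tends to zero.

Fix such a selection. For a variable v, let τ(v) be the value chosen for v more often, with ties broken in favor of +1. Among the gadgets containing v, let z, a and b be the fractions that are empty, choose τ(v), and choose −τ(v). Let i(v) be a class given by lemma 4.1(i). Call the pair of functions (τ, i) the *label* of the selection. There are at most 3m variables, and hence at most $6^{3m}$ labels.

Given a label, define the weight of a gadget as a product over its three variables v. The factor is $w_{i(v)}$ if the gadget is empty, $p_{i(v)}$ if it chooses τ(v), and $q_{i(v)}$ if it chooses −τ(v). Apply lemma 2.1 to all the matchings, and then lemma 4.1(i). The empty gadgets contain at most N/2 occurrences of variables, so

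$$\Pr[\text{valid}]\le (N+1)^{6m}\;0.18^{-N/2}\prod_{G}\mathrm{weight}(G).\tag{4.3}$$

Now fix the label and sum the product in (4.3) over *all* selections. The sum factors over the gadgets. For an equation E, let T_E be the multiset of classes of its variables. Let χ_E be +1 if τ satisfies E, and −1 otherwise. The satisfying assignments of E are those that differ from τ in an even number of places if χ_E = +1, and in an odd number if χ_E = −1. So the five choices for a copy of E have total weight $Z_{\chi_E}(T_E)$. The logarithm of the whole sum is therefore

$$\frac m2\sum_E\ln\big(Z_+(T_E)Z_-(T_E)\big)+\frac m2\sum_T c_T\ln\frac{Z_+(T)}{Z_-(T)},\qquad c_T=\sum_{E:\,T_E=T}\chi_E.\tag{4.4}$$

We claim that |c_T| = O(εm), with an absolute constant. For a function f on the variables, consider $\sum_E\chi_E\prod_{v\in E}f(v)$. If f takes values ±1, this is the number of equations satisfied by the assignment τf minus the number violated. Its absolute value is then at most 2εm. By multilinearity, the same bound holds whenever f takes values in [−1, 1].

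Taking $f(v)=\xi_{i(v)}$ shows that the cubic form $\sum_T c_T\prod_{i\in T}\xi_i$ is bounded by 2εm on [−1, 1]⁴. All norms on the space of cubic forms in four variables are equivalent, and the claim follows.

By the claim and lemma 4.1(ii), expression (4.4) is at most (N/2) ln 0.174 + O(εN). The expected number of valid selections with at most N/6 empty gadgets is thus at most

$$6^{3m}(N+1)^{6m}\,(0.174/0.18)^{N/2}\,e^{O(\epsilon N)} .$$

Since N = m², this tends to zero when ε is small enough. ∎

**4.3 Assigning numbers to the wires** We first discard a few gadgets together with their sets. All wires stay in the ground set.

Let Γ be the 12-regular multigraph whose vertices are the gadgets and whose edges are the wires. Loops and pairs of parallel edges count as cycles. The wires also define a 2-regular multigraph on the blocks, whose components we call *block cycles*. Put K = ⌈1/ε⌉.

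1. Discard every gadget that lies on a cycle of Γ of length at most 2K.
2. On every block cycle of length ℓ > K, pick ⌈ℓ/K⌉ blocks whose removal leaves paths with fewer than K blocks. Discard their gadgets.

Step 2 discards at most 12N/K gadgets. For step 1, fix a gadget and expose the wires within distance 2K of it one at a time. This exposes at most C wires, where C depends only on K. Each leads to a gadget that is uniform among at least m − C possibilities, so the probability of closing a cycle is O(C²/m). By Markov's inequality, with high probability the two steps together discard at most 13εN gadgets.

A block cycle of length at most K gives a closed trail in Γ, so it loses a block in step 1. Hence the surviving blocks induce disjoint paths with fewer than K blocks each. We call them *strands*. Step 1 gives two further properties, because a violation of either would produce a closed trail of length at most 2K through surviving gadgets.

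- (P1) The blocks of a surviving gadget lie on different strands.
- (P2) Two surviving gadgets have at most one strand in common.

Identify the six blocks of each surviving gadget with the edges of K₄, so that the two blocks of a variable are opposite edges. A choice of one edge from each opposite pair is a triangle or a star, and replacing one edge by its opposite switches between the two. We can therefore make the satisfying assignments correspond to the four triangles. Orient the edges arbitrarily.

Introduce an unknown y_e for each wire e. For a block B, let Y(B) be the sum of the unknowns of its two wires. For each triangle of each surviving gadget, impose the equation

$$\pm Y(B_1)\pm Y(B_2)\pm Y(B_3)=0,\tag{4.5}$$

where the signs record whether the edges point along or against a traversal of the triangle. Let Λ be the rational span of the coefficient vectors of these equations.

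LEMMA 4.3. *Every nonzero vector of Λ has at least six nonzero entries. If it has exactly six, its support is a set of a surviving gadget.*

*Proof.* A vector c ∈ Λ has entries c_e = λ(B) + λ(B′), where B and B′ are the ends of e. Here λ is a circulation on the K₄ of each surviving gadget, and is zero on discarded gadgets. Call a gadget or a strand *active* if λ is not identically zero on it.

If c ≠ 0, some gadget is active. The support of a nonzero circulation contains a cycle, so by (P1) every active gadget has nonzero blocks on at least three strands.

On an active strand, consider the wire just before the first nonzero block and the wire just after the last one. Each has exactly one end with λ ≠ 0, so both lie in the support of c. The wires obtained in this way are all distinct. This proves the first statement.

If the support has size six, exactly three strands are active, and every active gadget meets all three. By (P2), only one gadget is active. Its circulation is supported on three edges, which must form a triangle. ∎

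LEMMA 4.4. *In polynomial time we can assign distinct positive rationals to the wires so that they form an admissible set X whose balanced 6-subsets are exactly the sets of the surviving gadgets.*

*Proof.* Let F consist of the integer vectors outside Λ that have at most six nonzero entries, each of absolute value at most 4. There are polynomially many of them. Compute a basis u₁, …, u_s of the solution space of (4.5). For each c ∈ F, the function t ↦ ⟨c, Σⱼ tʲuⱼ⟩ is a nonzero polynomial of degree at most s. Some positive integer t ≤ s|F| + 1 is a root of none of these polynomials. Put y = Σⱼ tʲuⱼ, scale it so that all |y_e| < 1/13, and give wire e the number |y_e|.

Every integer relation among the y_e with at most six terms and coefficients in [−4, 4] now lies in Λ. By lemma 4.3, no nonzero relation of this kind has fewer than six terms. So the numbers are positive and distinct. A violation of admissibility would give such a relation with at most four terms, one of which has coefficient ±3 or ±4. So X is admissible.

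A balanced subset gives a relation with six terms, so it is a set of a surviving gadget. Conversely, every such set is balanced by (4.5). ∎

**4.4 Proof of theorem 1.1** Apply theorem 3.1 to this set X, with n = 6N and 2k − 1 = 11. The following hold with high probability, with or without rotations.

In the YES case ν(X) ≥ (1 − 14ε)N, so

$$\mathrm{Opt}(I(X))\le (1+2\epsilon)N+2 .$$

In the NO case lemma 4.2 gives ν(X) ≤ 5N/6, so

$$\mathrm{Opt}(I(X))\ge \frac{12-5/6}{11}\,N=\frac{67}{66}\,N>1.0151\,N .$$

The optimum is always at least N. Hence for small ε and large m, an algorithm with asymptotic ratio at most 1.015 distinguishes the two cases, which puts NP in BPP. Scaling X down brings all items as close to 1/6 × 1/2 as desired. ∎

## 5 Lower bound for the configuration LP

We use the rectangles from the lower bound examples of [3], with multiplicities that an integral solution cannot exploit.

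**Theorem 1.4.** (restated) *The asymptotic integrality gap of the configuration LP for 2-D BP is at least 10/9 without rotations, and at least 8/7 with rotations.*

*Proof.* Let k = 2 and choose n distinct numbers x in (0, 1/5). By lemma 3.2, two copies of R(x) and two copies of R(−x) fit in a bin. By lemma 3.1, the four items of a full bin cover the four quadrants of the grid, and (3.2) forces neighboring items to have parameters of equal absolute value. So a full bin uses only one of the numbers x. Every other bin holds at most three items.

Without rotations, take three copies each of R(x) and R(−x) for every x. There are nine ways to choose two copies of each, and every item appears in six of them. Giving each choice weight 1/6 shows that LP(I) ≤ 3n/2. An integral packing has at most one full bin for each x. Thus 6n ≤ 3 Opt(I) + n, that is, Opt(I) ≥ 5n/3.

With rotations, take seven copies of R(x) for every x. As R(−x) is R(x) rotated, any four of them fit together. Weighting all 4-subsets equally gives LP(I) ≤ 7n/4. Again there is at most one full bin for each x, so 7n ≤ 3 Opt(I) + n and Opt(I) ≥ 2n. ∎

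## 6 Final Remarks

Unless NP ⊆ BPP, the best asymptotic ratio for 2-D BP lies between 1.015 and the 1.406 of [3], so a wide gap remains. The instances I(X) cannot close it, since the proof of theorem 3.1 packs them within an asymptotic factor of 2k/(2k − 1) without finding any balanced set. It would be interesting to know whether the gaps of theorem 1.4 can be matched by hardness results, and whether the matchings of section 4.1 can be constructed deterministically.

## A Appendix

**A.1 Proof of lemma 4.1** For part (i), let (r₁, r₂, r₃, r₄) = (0.84, 0.66, 0.46, 0.34). Then wᵢ/0.18 ≥ pᵢ/rᵢ² for each i. So it suffices to find a class for which

$$F_i(z,b)=(1-b)\ln p_i+b\ln q_i-2z\ln r_i+2g(z,b)$$

is nonnegative. Inequality (2.1) with s = z, t = b and r = rᵢ gives

$$F_i(z,b)\ge L_i(b):=(1-b)\ln p_i+b\ln\big(q_i(1-r_i)^2\big)+2\eta(b)+2\eta(1-b).$$

Each Lᵢ is concave, and direct evaluation gives:

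| class | left endpoint | right endpoint |
|---|---|---|
| 1 | L₁(0) = 0 | L₁(0.04) > 0.005 |
| 2 | L₂(0.04) > 0.009 | L₂(0.15) > 0.004 |
| 3 | L₃(0.15) > 0.006 | L₃(1/3) > 0.012 |

This settles all b ≤ 1/3.

For b > 1/3 we use class 4. With z fixed, F₄ is concave in b, so we need only check b = 1/3 and b = (1 − z)/2. At the first point, F₄ ≥ L₄(1/3) > 0.001. At the second point, since p₄ = q₄,

$$F_4=\ln p_4+2\Big(2\eta\big(\tfrac{1+z}{2}\big)-\eta(z)-z\ln r_4\Big)\ge \ln p_4+2\ln(2-r_4).$$

The inequality is (2.1) with s = z, t = 1 and r = r₄/2. The right side is positive because 0.37 · 1.66² > 1.

For part (ii), note that

$$Z_+Z_-=\Big(\prod w_i+\tfrac12\prod(p_i+q_i)\Big)^2-\tfrac14\prod(p_i-q_i)^2 .$$

Here are its values on all twenty multisets, rounded up.

| T | value | T | value | T | value | T | value |
|---|---|---|---|---|---|---|---|
| 111 | 0.049 | 123 | 0.167 | 222 | 0.148 | 244 | 0.144 |
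| 112 | 0.101 | 124 | 0.165 | 223 | 0.169 | 333 | 0.173 |
| 113 | 0.168 | 133 | 0.162 | 224 | 0.162 | 334 | 0.165 |
| 114 | 0.174 | 134 | 0.149 | 233 | 0.167 | 344 | 0.160 |
| 122 | 0.130 | 144 | 0.133 | 234 | 0.156 | 444 | 0.159 |

None exceeds 0.174. ∎

**A.2 Arbitrary set systems** At the price of one extra number per set, we can dispense with the special structure of section 4.3. Using one number for each element and one for each set follows [2].

LEMMA A.1. *Let k ≥ 3 be odd and let 𝒮 be a family of (k − 1)-subsets of U. In polynomial time we can construct an admissible set X with |U| ≤ |X| ≤ |U| + |𝒮| such that ν(X) is the largest number of disjoint sets in 𝒮.*

*Proof.* Remove repeated sets. Let U = {1, …, h} and $M=k2^{h+1}$. Take the numbers $x_u=M+2^u$ for u ∈ U, and $x_S=\sum_{u\in S}x_u$ for S ∈ 𝒮. They are distinct, and x_S together with the numbers of the elements of S is balanced.

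Conversely, consider a signed zero sum of k of the numbers. Let α be the sum of the signs of the set numbers and β the sum of the signs of the element numbers. The powers of two contribute less than M in absolute value, so (k − 1)α + β = 0. Thus β is even. Since α + β has the parity of k, α is odd, and so |β| ≥ k − 1. The sum therefore consists of one number x_S and k − 1 element numbers of the opposite sign. By uniqueness of binary expansions, these are the elements of S.

Finally, scale all numbers below 1/(2k + 1). The set is admissible because k is odd. ∎

Suppose it is NP-hard to distinguish ν(X) ≥ ν₁ from ν(X) ≤ ν₀, where n = |X| is large. By theorem 3.1, the ratio between the corresponding bounds on the optimum is

$$1+\frac{\nu_1-\nu_0}{2n-\nu_1}-o(1).\tag{A.1}$$

**A.3 Proof of theorem 1.2** We use four matchings per variable, chosen as follows.

LEMMA A.2. *For every small ε > 0 and every sufficiently large multiple M of 23, there are four perfect matchings between two copies of {1, …, M} with the following property. Suppose A and B are disjoint subsets of {1, …, M} with |A| ≥ |B|, placed on opposite sides, and no matching edge joins them. Then*

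$$|B|\le \tfrac95\,(M-|A|-|B|)+\epsilon M .$$

*Proof.* Suppose A and B violate the inequality, and put j = min(⌊|B|/9⌋, M/23). For large M we have j ≥ εM/10 and |B| ≥ 9j. We also have |A| ≥ M − 14j. If j = M/23, this holds because M − 14j = 9j. Otherwise it follows from M − |A| < (14|B| − 5εM)/9 ≤ 14j.

So it suffices to ensure an edge between any two disjoint sets of sizes (1 − 14s)M and 9sM on opposite sides, for all s = j/M in [ε/10, 1/23]. Choose the matchings independently at random. For a given s, the number of such pairs is at most 2 exp(M(η(1 − 14s) + η(9s) + η(5s))). By lemma 2.1, the expected number of pairs without an edge is at most $2(M+1)^4e^{-M\varphi(s)}$, where

$$\varphi(s)=4\eta(1-9s)+4\eta(14s)-5\eta(5s)-\eta(9s)-\eta(1-14s).$$

On (0, 1/23] we have

$$\varphi''(s)=-\frac{22}{s}-\frac{324}{1-9s}+\frac{196}{1-14s}<-506+501<0 .$$

Also φ(0) = 0, and 23φ(1/23) = 112 ln(23/14) − 25 ln(23/5) − 18 ln(23/9) > 0.5. Hence φ is bounded below by a positive constant on [ε/10, 1/23]. A union bound over j completes the proof. ∎

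Now repeat the construction of section 4.1 with two changes. Make D copies of each equation, where D is a large constant multiple of 23, so that N = Dm. For each variable v, use the four matchings of lemma A.2 with M = N_v. Since N_v ≤ Dd is bounded, we can find them by exhaustive search. We obtain 12N wires and 4N sets of size 12.

In the YES case there are again at least (1 − ε)N disjoint sets. In the NO case, take a valid selection with e empty gadgets, and let τ be its majority assignment. At least (1/2 − ε)N − e nonempty gadgets have an equation violated by τ, and each of them chooses a minority value. Summing lemma A.2 over the variables gives

$$(1/2-\epsilon)N-e\le \tfrac95\cdot 3e+3\epsilon N .$$

Thus e ≥ (5/64 − ε)N.

Apply lemma A.1 with k = 13, so that n ≤ 16N. The ratio (A.1) is at least 1 + (5/64 − 2ε)/(31 + ε) − o(1). As 5/1984 > 1/400, the theorem follows for small ε. ∎

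**A.4 Proof of theorem 1.3** Choose the prime P and ε so that 1/P + 2ε ≤ γ, and take an instance from theorem 2.1. We use the reduction scheme of [11] with product partitions as in [7].

Let L be the least multiple of $2(d!)^{P-1}$ with 3L ≥ 1/δ. Let v be a variable that occurs in d_v equations. Create $L/d_v^{P-1}$ elements for each function f from Z_P to these equations. For an equation E containing v and a value a, let T(v, E, a) consist of the elements of v whose function has f(a) = E. It has size L, and there are 3Lm elements in all. For each satisfying assignment of each equation, form the union of its three sets T(v, E, a). This gives at most P³m sets of size 3L.

The sets T(v, E, a) and T(v, E′, a′) are disjoint exactly when E ≠ E′ and a = a′. So the largest number of disjoint sets equals the largest number of simultaneously satisfiable equations.

Apply lemma A.1 with the odd number k = 3L + 1, so that n ≤ (k + P³)m. In a unit bin, every item has width at most 1/(k − 1) ≤ δ. The ratio (A.1) is at least

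$$1+\frac{1-\gamma}{2(k+P^3)}-o(1).$$

Here k + P³ exceeds 1/δ by at most a constant that depends only on γ. For sufficiently small δ the ratio is therefore larger than 1 + (1/2 − γ)δ. ∎
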